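# A Short Convergence Proof for Adaptive Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Qian, Zhou and Mu state that AdaSVRG, a proximal SVRG method with variance-minimizing sampling, converges linearly at a rate governed by an adaptive variance constant. Existing proofs of such rates must control the correlation between the gradient noise and the iterate it produces. We give a proof in which this term never arises. The algorithm is unchanged when affine terms are moved from the components to the regularizer, so all these functions may be assumed to share a minimizer. The gradient step and the proximal step can then be estimated separately, and the noise enters through an identity. The resulting contraction factor is smaller than the stated one and equals the classical factor for unregularized SVRG.

## 1 Introduction

We consider the regularized finite sum problem

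$$\min_{w\in\mathbb R^d}\ P(w):=F(w)+G(w),\qquad F:=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

with smooth convex components $f_i$ and a convex, possibly nonsmooth, regularizer $G$.

For $G\equiv0$, Johnson and Zhang (2013) analyze SVRG by expanding a squared distance and summing over an epoch. For general $G$, the usual analysis combines a descent inequality between consecutive iterates with a three-point inequality for the proximal map. This leaves the term

$$\langle g^{(k)}-\nabla F(w^{(k-1)}),\ w^{(k)}-w^*\rangle, \tag{2}$$

whose mean need not vanish, because $w^{(k)}$ depends on the stochastic gradient $g^{(k)}$. Xiao and Zhang (2014) bound it using an auxiliary full-gradient iterate and nonexpansiveness. Allen-Zhu and Yuan (2016) split it and absorb one part by Young's inequality. The shortest earlier proof of the Xiao–Zhang rate known to us [Fareed and Lodhi, 2026] takes the second route.

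Shen *et al.* (2016) introduced AdaSVRG and AdaSAGA, which choose the sampling distribution anew at each step. Their main theorem (Theorem 1) is the Xiao–Zhang bound with the average smoothness replaced by an adaptive constant. They defer its proof to a longer version.

This paper makes three contributions.

i. We prove that theorem without the descent inequality between iterates, the three-point inequality, or the term (2). The proof also gives a better factor.

ii. We specify the adaptive constant, for which the original gives no formula. It must control the step size as well as the variance, and we show that the statement is false otherwise.

iii. We treat the companion result for AdaSAGA with the same tools, after correcting its step size.

The main proof consists of Lemmas 1–3 and Section 4.1.

## 2 Preliminaries

### 2.1 Notations and Assumptions

Each $f_i$ is convex and $L_i$-smooth, meaning that $f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac{L_i}2\|y-x\|^2$, with $L_i>0$. Put $\bar L:=\frac1n\sum_iL_i$, and let $L_F\le\bar L$ be the smoothness parameter of $F$. The function $F$ is $\mu$-strongly convex, and $G$ is proper, closed and convex. We write $w^*$ for the minimizer of $P$ and $\Delta(w):=P(w)-P(w^*)$ for the gap, and we assume $\Delta(w^{(0)})<\infty$.

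The symbol $\mathbb E_k$ denotes expectation given the history before step $k$, and $\mathbb V[g^{(k)}]:=\mathbb E_k\|g^{(k)}-\mathbb E_kg^{(k)}\|^2$.

### 2.2 Adaptive Variance Reduction

Both methods keep reference gradients $\alpha_i$ with average $\bar\alpha$. Step $k$ forms $\beta_i:=\nabla f_i(w^{(k-1)})-\alpha_i$, draws $j$ with probability $p_j:=\|\beta_j\|/\sum_i\|\beta_i\|$, and sets

$$g^{(k)}:=\frac{\beta_j}{np_j}+\bar\alpha,\qquad w^{(k)}:=\operatorname*{argmin}_x\Big\{\langle g^{(k)},x\rangle+G(x)+\frac{\|x-w^{(k-1)}\|^2}{2\eta}\Big\}. \tag{3}$$

Equivalently, $w^{(k)}=\operatorname{prox}_{\eta,G}(w^{(k-1)}-\eta g^{(k)})$. If all $\beta_i$ vanish, then $g^{(k)}:=\bar\alpha$. An index of probability zero has $\beta_i=0$, so $\mathbb E_kg^{(k)}=\nabla F(w^{(k-1)})$ in every case.

**AdaSVRG** starts with the snapshot $\tilde w^{(0)}:=w^{(0)}$. Epoch $t$ begins at $\tilde w=\tilde w^{(t-1)}$ and takes $m$ steps of size $\eta_t$ with $\alpha_i=\nabla f_i(\tilde w)$. The average of the $m$ new points is the next snapshot $\tilde w^{(t)}$.

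## 3 Methodology

### 3.1 Reduction to a Common Minimizer

**Lemma 1.** *Without loss of generality, $w^*=0$, and $f_1,\dots,f_n,G$ are all nonnegative and vanish at $0$.*

*Proof.* Translate so that $w^*=0$, and replace $f_i$ and $G$ by

$$f_i(w)-f_i(0)-\langle\nabla f_i(0),w\rangle\qquad\text{and}\qquad G(w)-G(0)+\langle\nabla F(0),w\rangle .$$

The first is nonnegative by convexity, and the second because $-\nabla F(0)\in\partial G(0)$. The quantities $\Delta,\mu,L_i,L_F,\beta_i,p_i$ do not change. The estimator $g^{(k)}$ is shifted by the constant $-\nabla F(0)$. This preserves its variance and cancels the new linear term of $G$ in (3), so the iterates are the same. ∎

All proofs below use this normalization. In particular $P=\Delta$ and $0\le F\le P$. Each half of an iteration now decreases the squared distance by its own share of the gap.

**Lemma 2.**

*(a) If $x=\operatorname{prox}_{\eta,G}(v)$, then $\|x\|^2+2\eta G(x)\le\|v\|^2$.*

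*(b) If $h$ is convex and $L$-smooth, $\min h=h(0)=0$, and $0<\eta\le1/L$, then $\|x-\eta\nabla h(x)\|^2+2\eta h(x)\le\|x\|^2$ for all $x$.*

*Proof.* (a) We have $v=x+\eta\xi$ with $\xi\in\partial G(x)$, and $\langle\xi,x\rangle\ge G(x)-G(0)=G(x)$. Expand $\|v\|^2$.

(b) With $u:=\nabla h(x)$, convexity at $x$ and smoothness at $0$ give

$$h(x)+\langle u,\eta u-x\rangle\le h(\eta u)\le\tfrac\eta2\|u\|^2 .$$

Multiply by $2\eta$ and add $\|x\|^2-\eta^2\|u\|^2$ to both ends. ∎

**Remark 1.** Both inequalities are known. Part (a) is the basic estimate for the proximal point method [Güler, 1991]. Part (b) underlies Theorem 2.1 of Goujaud *et al.* (2022). Subtracting tangents from the $f_i$ is the standard way to bound the variance [Johnson and Zhang, 2013]. Defazio *et al.* (2014) also center the gradient step at $\nabla F(w^*)$, but then use nonexpansiveness, which discards the term $2\eta G(x)$. Evaluating the loss at the old point and the regularizer at the new one is familiar from Duchi *et al.* (2010). Our contribution is to normalize the whole problem, so that these estimates add up to the full gap without producing (2).

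### 3.2 The Variance Constant

The next lemma is Lemma 2 of Shen *et al.* (2016). We prove it by the argument of Xiao and Zhang (2014), together with Cauchy–Schwarz.

**Lemma 3.** *In AdaSVRG there are constants $0\le L_A^{(k)}\le\bar L$ such that, almost surely,*

$$\mathbb V[g^{(k)}]\le4L_A^{(k)}\big[\Delta(w^{(k-1)})+\Delta(\tilde w)\big]. \tag{4}$$

*Proof.* Smoothness gives $0\le f_i(x-\nabla f_i(x)/L_i)\le f_i(x)-\|\nabla f_i(x)\|^2/(2L_i)$, that is,

$$\|\nabla f_i(x)\|^2\le2L_if_i(x). \tag{5}$$

Hence $\|\beta_i\|^2\le4L_i[f_i(w^{(k-1)})+f_i(\tilde w)]$. By the definition of $p_j$ and Cauchy–Schwarz,

$$\mathbb V[g^{(k)}]\le\mathbb E_k\Big\|\frac{\beta_j}{np_j}\Big\|^2=\Big(\frac1n\sum_i\|\beta_i\|\Big)^2\le\frac{\bar L}n\sum_i\frac{\|\beta_i\|^2}{L_i}. \tag{6}$$

Since $F\le P$, inequality (4) holds with $\bar L$. ∎

We write $\ell^{(k)}\le \bar L$ for the least nonnegative constant that satisfies (4).

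## 4 Analysis

### 4.1 Convergence Analysis of AdaSVRG

The factor of Shen *et al.* and the factor we obtain are, respectively,

$$\rho_\mu(\eta,L,m):=\frac1{\mu\eta(1-4L\eta)m}+\frac{4L\eta(m+1)}{(1-4L\eta)m},$$

$$\sigma_\mu(\eta,L,m):=\frac1{\mu\eta(1-2L\eta)m}+\frac{2L\eta}{1-2L\eta}.$$

Termwise comparison gives $\sigma_\mu\le\rho_\mu$ whenever $4L\eta<1$. Let $\tilde L_A^{(t)}$ be the maximum of $L_A^{(k)}$ over the $m$ steps of epoch $t$. (The original formula for this maximum numbers the steps from zero.)

**Theorem 1.** *Let $L_A^{(k)}\ge0$ be any constants satisfying (4). If $0<\eta_t\le1/L_F$ and $2\tilde L_A^{(t)}\eta_t<1$ for every $t$, then*

$$\mathbb E\Delta(\tilde w^{(T)})\le\prod_{t=1}^T\sigma_\mu(\eta_t,\tilde L_A^{(t)},m)\cdot\Delta(\tilde w^{(0)}).$$

*Proof.* Condition on the history before epoch $t$, and write $\eta:=\eta_t$ and $L:=\tilde L_A^{(t)}$. Number the steps of this epoch $1,\dots,m$. Let $x_0$ be the snapshot, $g_k$ the estimators, and $x_k=\operatorname{prox}_{\eta,G}(x_{k-1}-\eta g_k)$. Lemma 2(a), unbiasedness and Lemma 2(b) give, in turn,

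$$\begin{aligned}
\mathbb E_k\big[\|x_k\|^2+2\eta G(x_k)\big]&\le\mathbb E_k\|x_{k-1}-\eta g_k\|^2\\
&=\|x_{k-1}-\eta\nabla F(x_{k-1})\|^2+\eta^2\mathbb V[g_k]\\
&\le\|x_{k-1}\|^2-2\eta F(x_{k-1})+\eta^2\mathbb V[g_k].
\end{aligned}$$

With $\Phi(x):=\|x\|^2-2\eta F(x)$, this reads

$$\mathbb E_k\big[\Phi(x_k)+2\eta P(x_k)\big]\le\Phi(x_{k-1})+\eta^2\mathbb V[g_k].$$

Take expectations, sum over $k$, and put $S:=\sum_{k=1}^m\mathbb EP(x_k)$. Lemma 2(b) gives $\Phi(x_m)\ge0$, and strong convexity gives $\Phi(x_0)\le\|x_0\|^2\le2P(x_0)/\mu$. The first estimator is exact, and (4) bounds the variance of the others. After division by $2\eta$,

$$S\le\frac{P(x_0)}{\mu\eta}+2L\eta\big[S+mP(x_0)\big]. \tag{7}$$

By convexity and (7), $\mathbb EP(\tilde w^{(t)})\le S/m\le\sigma_\mu(\eta,L,m)P(x_0)$. Iterate over the epochs. ∎

The original theorem follows with its own step-size range and conclusion.

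**Corollary 1 (Theorem 1 of Shen *et al.*).** *Let $L_A^{(k)}:=\max\{\ell^{(k)},L_F/8\}$, or any constant between this value and $\bar L$. These constants satisfy Lemma 3. If $m$ and $\eta_t\in(0,1/(4\tilde L_A^{(t)}))$ are such that $\rho_\mu(\eta_t,\tilde L_A^{(t)},m)<1$, then*

$$\mathbb EP(\tilde w^{(T)})-P(w^*)\le\prod_{t=1}^T\rho_\mu(\eta_t,\tilde L_A^{(t)},m)\,\big[P(\tilde w^{(0)})-P(w^*)\big].$$

*Proof.* With $L:=\tilde L_A^{(t)}$, the condition $\rho_\mu<1$ forces $4L\eta_t<1-4L\eta_t$. Hence $\eta_t<1/(8L)\le1/L_F$. Apply Theorem 1 and $\sigma_\mu\le\rho_\mu$. ∎

**Remark 2.** The lower bound $L_F/8$ does not appear in the original, which asserts only that constants $L_A^{(k)}\le\bar L$ satisfying (4) exist. Section 5 shows that the statement is false for arbitrary such constants, and that $1/8$ is within a factor of two of the best possible coefficient. The bound serves only to ensure $\eta_t\le1/L_F$, which the earlier Prox-SVRG proofs also use. For such steps, Theorem 1 gives the rate with the least constants $\ell^{(k)}$.

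**Remark 3.** A condition along the trajectory can replace every reference to $L_F$. Suppose that $4L\eta<1$ and that $L=\tilde L_A^{(t)}$ satisfies, besides (4),

$$\|\nabla F(x_k)-\nabla F(w^*)\|^2\le4L[\Delta(x_k)+\Delta(x_0)],\qquad k=0,\dots,m.$$

By convexity alone, Lemma 2(b) holds for every $\eta>0$ once $\eta^2\|\nabla h(x)\|^2$ is added to its right side. Using this version at $x_0,\dots,x_m$ adds at most $2L\eta[S+(m+2)P(x_0)]$ to the right side of (7). Solving for $S/m$ gives exactly $\rho_\mu(\eta,L,m)$.

**Remark 4.** The factor $\sigma_\mu$ is the one Johnson and Zhang (2013) obtain for $G\equiv0$. Bounding (2) puts the coefficient $2\eta^2$ in front of the variance in [Xiao and Zhang, 2014], and Young's inequality gives $\eta^2/(1-L_F\eta)$. Here the coefficient is $\eta^2$, because the noise is averaged at the input of the proximal map, where it enters linearly.

### 4.2 Convergence Analysis of AdaSAGA

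AdaSAGA uses (3) with $\alpha_i=\nabla f_i(\phi_i)$ for stored points $\phi_i$, initially $w^{(0)}$. For their analysis, Shen *et al.* call for additional uniform samples as in [Schmidt *et al.*, 2015]. We use the scheme of that paper: after step $k$, one independently and uniformly chosen $\phi_i$ is replaced by $w^{(k-1)}$.

Lemma 1 still applies. In normalized form, the Lyapunov function of Shen *et al.* is

$$\Psi:=\frac{\|w\|^2}{2n\eta}+H,\qquad H:=\frac1n\sum_if_i(\phi_i).$$

With $u_i:=\nabla f_i(w^{(k-1)})$, their Lemma 3 (up to a sign misprint) describes the adaptive constant as a number $L$ such that

$$\mathbb E_k\|g^{(k)}\|^2\le\frac{2L}n\sum_i\frac{\|u_i\|^2+\|\alpha_i\|^2}{L_i}. \tag{8}$$

**Theorem 2.** *Inequality (8) holds with $L=\bar L$. Whenever it holds with some $L$ and $0<\eta\le1/(4L)$,*

$$\mathbb E_k\Psi^{(k)}\le\Big(1-\min\Big\{\frac1{2n},\frac{\mu\eta}2\Big\}\Big)\Psi^{(k-1)}.$$

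*Proof.* Sampling with $q_j:=L_j/(n\bar L)$ instead of $p_j$ preserves the mean of the estimator and, by (6), does not decrease its second moment. The estimator then equals $\frac{u_j}{nq_j}-\big(\frac{\alpha_j}{nq_j}-\bar\alpha\big)$, where the bracket is centered. Its second moment is therefore at most $2\mathbb E_q\|\frac{u_j}{nq_j}\|^2+2\mathbb E_q\|\frac{\alpha_j}{nq_j}\|^2$, which is the right side of (8) with $L=\bar L$.

For the contraction, put $x:=w^{(k-1)}$, $Q:=\frac1n\sum_i\|u_i\|^2/L_i$ and $D:=\langle\nabla F(x),x\rangle-F(x)$. Strong convexity gives $D\ge\mu\|x\|^2/2$. Lemma 2(b), applied to each $f_i$ with step $1/L_i$, gives $D\ge Q/2$. By (8) and (5), $\frac\eta2\mathbb E_k\|g^{(k)}\|^2\le Q/4+H/2$.

Lemma 2(a) gives $\|w^{(k)}\|\le\|x-\eta g^{(k)}\|$, and the expected change of $nH$ is $F(x)-H$. Therefore

$$n\big(\mathbb E_k\Psi^{(k)}-\Psi^{(k-1)}\big)\le-D+\frac Q4-\frac H2\le-\frac\mu4\|x\|^2-\frac H2 .$$

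Compare this termwise with $n\Psi^{(k-1)}=\|x\|^2/(2\eta)+nH$. ∎

**Remark 5.** The step $\eta=1/(4L)$ yields the rate $\min\{1/(2n),\mu/(8L)\}$ of Theorem 2 of Shen *et al.* They state this rate for the step $1/(4\bar L)$. That version follows when $L=\bar L$, but Example 3 shows that it can fail when $L<\bar L$.

## 5 Necessity of the Step-Size Conditions

In all three examples, $G\equiv0$ and $w^*=0$.

**Example 1 (the coefficient $1/8$).** Take $n=1$, $f_1(w)=w^2/2$ and $w^{(0)}=1$, so that $L_F=\mu=1$. The variance is zero, so (4) holds with any constant $c\in(0,1/16)$. Choose $2<\eta<1/(8c)$. Then $\rho_\mu(\eta,c,m)<1$ for large $m$, while

$$|\tilde w^{(1)}|=\Big|\frac1m\sum_{k=1}^m(1-\eta)^k\Big|\to\infty\qquad(m\to\infty).$$

Thus $L_F/8$ in Corollary 1 cannot be replaced by $cL_F$.

**Example 2 (unobserved curvature).** One might instead define $L_A^{(k)}$ as the best constant in the Cauchy–Schwarz step of (6). This does not suffice either.

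Take $n=2$, $m=100$, $d=101$, $\eta=1/20$ and $w^{(0)}=(1,\dots,1)$. Let $f_1(w)=\frac12w^\top Aw$, where $A$ is diagonal with distinct entries in $[1,2]$, and take $L_1=2$ and $\mu=1/2$. The vectors $y_k:=(I-\eta A/2)^kw^{(0)}$, for $0\le k\le m$, form a nonsingular Vandermonde matrix. Choose $a$ orthogonal to $y_0,\dots,y_{m-1}$ with $\langle a,y_m\rangle=m$, and set $f_2(w)=K\langle a,w\rangle^2$ with $K>0$.

Since $\nabla f_2$ vanishes at $y_0,\dots,y_{m-1}$, the first epoch is deterministic, with $\beta_2=0$ and $x_k=y_k$. Both (6) and (4) hold with the constant $1$, and $\rho_{1/2}(1/20,1,100)=0.7525$. Yet $P(\tilde w^{(1)})\ge K/2$ is arbitrarily large, while $P(w^{(0)})$ does not depend on $K$.

**Example 3 (AdaSAGA).** Take $f_1(w)=w_1^2/2$, $f_2(w)=9w_2^2/2$ and $w^{(0)}=(1,0)$. Then $\mu=1/2$ and $\eta=1/(4\bar L)=1/20$. The second coordinate stays at zero, every estimator is exact, and (8) always holds with $L=1$. The originally stated rate would give $\mathbb E\Psi^{(k)}\le(15/16)^k\Psi^{(0)}$. This fails for large $k$, because $\Psi^{(k)}\ge5(39/40)^{2k}$ and $(39/40)^2>15/16$.

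## 6 Conclusion

After a transfer of affine terms, the components and the regularizer share a minimizer. The convergence of AdaSVRG then follows from two elementary distance inequalities, the usual variance bound and one telescoping sum. No correlated noise term has to be estimated, and the regularizer costs nothing in the contraction factor.
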